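# Search for Smart Evaders with a Limited Maneuver Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaders of speed at most $V_T$ start in a disk of radius $R_0$ and are sought by a line formation of length $2r$ whose path they know. When their maneuvers are unrestricted, an area argument gives the lower bound $V_{LB}=\pi R_0V_T/r$ on the velocity of the formation. We ask how much maneuvering this bound requires. An evader has budget $M$ if the total variation of its velocity is at most $MV_T$. For every finite budget and every sufficiently large ratio $R_0/r$, we give a sweep that detects all such evaders at a velocity that is a fixed fraction below $V_{LB}$. We also prove a matching bound against all sweeps. The critical velocity is $(1-e^{-(4+o(1))M})V_{LB}$ as $M\to\infty$, uniformly for $R_0/r\ge Ce^{16M}$, where $C$ is an absolute constant.

## I. Introduction

A guaranteed search is usually planned against a target that knows the searcher's path and may change its velocity without limit. Changes of velocity are themselves a resource. It is natural to ask how much of this resource an escape requires, and whether a searcher can force the target to exhaust it.

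Searches for moving targets go back to the patrol problems collected by Koopman in [2]. In [3], McGee and Hedrick study guaranteed search with disk shaped sensors. In [1], Francos and Bruckstein consider a line formation, derive the bound

$$V_{LB}=\frac{\pi R_0V_T}{r},\tag{1}$$

and analyze a circular sweep that needs about twice this velocity. Their pincer and spiral protocols [4], [5] come close to $V_{LB}$ from above. Bressan, Chiri and Salehi [6] study a continuum model in which a moving boundary is held by distributed effort; see also [7]. These works limit only the speed of the target or front. Further restrictions appear in probabilistic search games: Danskin [8] considers a submarine on a fixed course, and Hohzaki and Washburn [9] one with a finite battery. We know of no earlier determination of a guaranteed search threshold in terms of total change of velocity.

The question is suggested by a contrast within [1]. The critical velocity of the circular sweep is computed there from one straight dash, starting at the "most problematic point". The bound (1), however, lets the evader region spread afresh at every instant, with no control on the maneuvers of any one evader.

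We keep the setting of [1]. A *sweep* is a continuous motion of a segment of length $2r$, from any initial placement, whose center has speed at most $V_s$. An *evader* is a $V_T$-Lipschitz path $x(t)$, $t\ge0$, with $|x(0)|\le R_0$. It is detected when it meets the segment. Its *cost* is the total variation of $x'/V_T$. The initial velocity is free, a stop from full speed costs $1$, and any single change of velocity costs at most $2$. Let $V_c(M)$ be the infimum of the velocities $V_s$ at which some sweep detects every evader of cost at most $M$, and put $\alpha=R_0/r$.

We prove that for $\alpha\ge Ce^{16M}$ the relative gap $1-V_c(M)/V_{LB}$ is positive, and equals $e^{-(4+o(1))M}$ as $M\to\infty$. Thus no fixed budget enforces (1) on large disks. On the other hand, about $\frac14\ln(1/\eta)$ units of budget defeat every sweep with $V_s\le(1-\eta)V_{LB}-8V_T$, however large the disk is. The result is asymptotic, and our constants do not give a saving of practical size.

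Section II states the bound that holds for all sweeps. Section III explains the constant $1/4$. Section IV constructs the sweep and obtains the critical velocity. Sections V and VI construct the escaping evader. The longer proofs are in the appendices.

## II. A Universal Bound on Maneuver Cost

**Theorem 1.** *For every $\lambda>1/4$ there is a constant $C_\lambda$ with the following property. If $0<\eta<1$ and*

$$V_s\le(1-\eta)V_{LB}-8V_T,\tag{2}$$

*then every sweep fails to detect some evader that escapes to infinity at cost at most $\lambda\ln(1/\eta)+C_\lambda$. This remains true if the sensor is the whole disk of radius $r$ about the formation's center.*

The proof is completed in Section VI. Here we reduce it to a problem in discrete time. Throughout, $|A|$ denotes area, $D(c,R)$ is a closed disk, and $C$ is an absolute constant that may change from line to line. The *radius* of a set $A$ is $\sqrt{|A|/\pi}$.

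Choose units in which $V_T=1$ and $r(V_s+4)=\pi$. Then (2) gives $1\le(1-\eta)(R_0-r)$, so $R_0-r\ge1+\eta$. Let $1/h$ be a large integer. The *trap* $P_j$ is the set of points within $r+h$ of the center's path during $[jh,(j+1)h]$, with the sensor disk at time $jh$ removed. The $a$-neighborhood of a curve of length $l$ has area at most $\pi a^2+2al$. Hence, for small $h$,

$$|P_j|\le h(2rV_s+2\pi r)+O(h^2)\le2\pi h.\tag{3}$$

An evader outside both the sensor disk and $P_j$ at time $jh$ stays outside the sensor disk through time $(j+1)h$. For small $h$, the starting points outside the initial sensor disk and $P_0$ form a set of radius at least $R_0-r\ge1+\eta$.

From now on, the traps are arbitrary Borel sets of area at most $2\pi h$. A *grid path* has speed at most $1$ and is linear between consecutive multiples of $h$. It is *safe* if it is outside $P_j$ at every time $jh$ after its start. A point is *$B$-reachable* from $A$ at a given time if a safe grid path of cost at most $B$ leads to it from $A$. Reachable sets are projections of Borel sets, hence measurable. We pass to Borel subsets of equal area when needed.

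## III. Some Preliminary Considerations on Moving Circles

Let $V_T=1$. Consider a circle with center $c(t)$ and radius $\rho(t)$, where $|c'|\le1-\rho'$. Evaders can cross it at relative speed $1-\rho'-c'\cdot n$, where $n$ is the outer normal. The integral of this speed around the circle is $2\pi\rho(1-\rho')$. This is the effort used in [6], [7], and it does not depend on $c'$.

A formation that sweeps area at rate $2\pi$ should therefore be able to hold a circle of radius $1+\xi e^t$ for a time of about $\ln(1/\xi)$. At no extra effort, it can also carry that circle around and force the evaders inside to maneuver. For $M\ge0$ define

$$\xi=e^{-4M-17},\qquad T=4M+16,\qquad y(t)=\xi e^t,\qquad \rho=1+y,$$

$$q(t)=\left(\cos\tfrac t2,\ \sin\tfrac t2\right),\qquad c(0)=0,\qquad c'=-2(1-y)q'.\tag{4}$$

**Lemma 1.** *A $1$-Lipschitz path with $|x-c|\le\rho+\xi$ on $[0,T]$ has cost greater than $M$.*

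*Proof.* We may assume that the cost is finite. Put $z=x-c$. Since $|q|=1$, the cost is at least

$$\int q\cdot dx'=\big[q\cdot x'-q'\cdot z\big]_0^T+\int_0^T(-q'\cdot c'+q''\cdot z)\,dt.$$

Here $|q'|=1/2$, $|q''|=1/4$ and $y(T)=1/e$. The boundary term is at least $-3.2$. The integrand is at least $(1-y)/2-(1+y+\xi)/4$, so the integral is at least $T/4-0.3$. The cost is therefore at least $M+1/2$. ∎

No other motion of the center forces a higher rate of spending.

**Lemma 2.** *Let $c$ be any $1$-Lipschitz path on $[0,t]$, where $t$ is a multiple of $h$, and let $|z|<R$. There is a grid path that stays within $R$ of $c$ at grid times, ends at $c(t)+z$, and has cost at most $t/(4R)+2$.*

The path is a taut string with a speed limit. The proof is in Appendix A.

## IV. Moving Confinement & the Critical Velocity

We now hold the circle (4) with a line sensor. The drifting spiral of [5] also moves the center of the evader region, as a side effect of the protocol. Here the motion of the center is what forces detection.

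**Theorem 2.** *There is an absolute constant $C$ such that, if $M\ge0$ and $\alpha\ge Ce^{16M}$, a sweep of velocity at most*

$$(1-e^{-4M-18})V_{LB}$$

*detects every evader of cost at most $M$ within time $(4M+17)R_0/V_T$.*

*Proof.* Choose units with $V_T=1$ and $R_0=1+\xi$. Put

$$n=\lceil r^{-1/4}\rceil,\qquad \zeta=1/n,\qquad \Delta=\zeta^3,\qquad V_s=\pi(1+2C_1\zeta)/r,$$

where the absolute constant $C_1\ge1$ is fixed below. The hypothesis on $\alpha$ ensures that $2C_1\zeta\le\xi/3$, that $\zeta$ is as small as needed, and that $\zeta^4\le r\le2\zeta^4$. In particular $V_s\le(1-\xi/2)V_{LB}$, which is below the stated velocity. All $O$-constants in this proof are absolute.

Let $e_1,\dots,e_n$ be equally spaced unit vectors in cyclic order. Set $H_i=c\cdot e_i+\rho$ and $\beta_i=1-H_i'$. On $[0,T+\Delta]$ we have

$$y\le\tfrac12,\qquad 0\le\beta_i\le2,\qquad \sum_i\beta_i=n(1-y).$$

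*The schedule.* Cover $[0,T]$ by consecutive cycles of length $\Delta$. In the formulas for a cycle, $\beta_i$, $y$ and $\rho$ are evaluated at its start. Divide the cycle into $n$ slots, the $i$th of length

$$\Delta\zeta\,\frac{\beta_i+C_1\zeta}{1-y+C_1\zeta}\le6\Delta\zeta.\tag{5}$$

The fraction of a cycle that precedes slot $i$ is a uniformly Lipschitz function of the cycle's starting time. Successive starts of slot $i$ are therefore $\Delta+O(\Delta^2)$ apart. If slot $i$ starts at time $s$, the formation sweeps the fixed rectangle

$$0\le x\cdot e_i-H_i(s)\le W:=\Delta(\beta_i+13\zeta),\qquad |(x-c(s))\cdot e_i^\perp|\le\pi\rho\zeta+2\zeta^2.\tag{6}$$

*Sweeping a rectangle.* The sensor is parallel to $e_i$ and travels back and forth along lanes parallel to $e_i^\perp$. A lane and the shift to the next lane take time at most

$$t_0=(2\pi\rho\zeta+4\zeta^2+2r)/V_s=O(\zeta r).$$

The first lane covers heights $[0,2r]$ in the rectangle, and successive lanes are shifted by $2r-2t_0$.

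An evader that stays in the rectangle meets the sensor's supporting line during every traversal. Consecutive such meetings are at most $2t_0$ apart. By induction, an undetected evader is above the sensor at each of them. It cannot therefore survive $\lceil W/(2r-2t_0)\rceil$ lanes.

Moving and turning from the preceding rectangle takes time $O(\zeta r)=O(\Delta\zeta^2)$. The total time needed is thus at most

$$\frac{W\rho\zeta(1+O(\zeta))}{1+2C_1\zeta}+O(\Delta\zeta^2)\le\frac{\Delta\zeta\rho(\beta_i+C_1\zeta)}{1+2C_1\zeta}$$

for a suitable absolute $C_1$. This fits in (5), because $\rho(1-y+C_1\zeta)\le1+2C_1\zeta$.

*Confinement.* Let $x$ be undetected during all the cycles, and put $G_i=x\cdot e_i-H_i$. We claim that $G_i\le6\Delta\zeta$ at every start of slot $i$. Suppose this holds for all slots starting before a given start $s$ of slot $i$. Since $G_l(0)\le0$ and $G_l'(t)\le\beta_l(t)$, up to time $s$ we have

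$$G_l\le\Delta(\beta_l+7\zeta)\le3\Delta\qquad\text{for every }l.\tag{7}$$

If $G_i(s)>6\Delta\zeta$, then (7) for $l=i\pm1$ gives

$$|(x(s)-c(s))\cdot e_i^\perp|\le\rho(s)\tan\pi\zeta+\frac{3\Delta}{\sin2\pi\zeta}\le\pi\rho\zeta+\zeta^2.$$

By (5), the evader then stays in (6) for the whole slot and is detected. This proves the claim.

Hence (7) holds on $[0,T]$, and $|x-c|\le(\rho+3\Delta)/\cos\pi\zeta\le\rho+\xi$ there. By Lemma 1, the cost of $x$ exceeds $M$. ∎

**Theorem 3.** *With $C$ as in Theorem 2, uniformly for $\alpha\ge Ce^{16M}$,*

$$V_c(M)=\left(1-e^{-(4+o(1))M}\right)V_{LB}\qquad(M\to\infty).$$

*Proof.* Fix $\lambda>1/4$ and let $M>C_\lambda$. Theorem 2, and Theorem 1 with $\eta=e^{-(M-C_\lambda)/\lambda}$, give

$$e^{-4M-18}\le1-\frac{V_c(M)}{V_{LB}}\le e^{-(M-C_\lambda)/\lambda}+\frac8{\pi\alpha}.$$

Let $M\to\infty$ and then $\lambda\downarrow1/4$. ∎

## V. The Escape Process Analysis

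We return to the traps of Section II. The first task is to make a population of evaders spread at the full isoperimetric rate while controlling the cost of each member. We adapt Knothe's triangular map [10], which is also the tool in Gromov's proof of the isoperimetric inequality.

A *cloud* is a measure on the plane with density at most $1$. Its radius is $\rho$ if its mass is $\pi\rho^2$. A *stage* lasts one unit of time and is specified by an initial cloud with density $f$, a unit vector $e$ and a number $b$.

Use coordinates with $e=(1,0)$, and label each particle by its position $a=(a_1,a_2)$ at the start of the stage. Let $f_j$ be $f$ restricted to the labels still present after $j$ steps, and let $m_j=\int f_j$. Define

$$\ell_j^+(a)=\int_{a_2}^\infty f_j(a_1,s)\,ds,\qquad \ell_j^-(a)=\int_{-\infty}^{a_2}f_j(a_1,s)\,ds,$$

$$\ell_j(a_1)=\ell_j^++\ell_j^-,\qquad p_j(a_1)=\frac1{m_j}\int_{a_1}^\infty\ell_j(s)\,ds.$$

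Thus $p_j$ is the fraction of the mass that is ahead of the particle in direction $e$. Let $\varphi_j\in[0,\pi]$ solve

$$\varphi_j-\sin\varphi_j\cos\varphi_j=\pi p_j,$$

so that the same fraction of the unit disk lies ahead of $\cos\varphi_j$. Put $w_j=2\sin\varphi_j$ and $\Lambda=8000$. Let $\sigma_j=\min(w_j/\ell_j,\Lambda)$ if $0<\ell_j\le\Lambda$, and $\sigma_j=0$ otherwise. During the next step the particle has velocity

$$v_j=\left(\cos\varphi_j,\ \pm(\sin\varphi_j-\sigma_j\ell_j^\pm)\right),\tag{8}$$

with the upper signs if $a_2\ge b$ and the lower signs otherwise. Since $0\le\sigma_j\ell_j^\pm\le w_j$, we have $|v_j|\le1$.

After the move, all masses are multiplied by $(1+h/\rho_j)^2$, where $\rho_j$ is the current radius. Then any measurable set of particles may be removed.

**Lemma 3.** *As long as $1/2\le\rho_j\le4$, the density after the next move and multiplication is at most $1$. For almost every particle, both its cost within the stage and $\max_j|v_j-e|$ are at most $Cp_0^{1/6}$.*

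The proof is in Appendix B. The mass before removal is $\pi(\rho_j+h)^2$. If only trapped particles are removed, (3) therefore gives

$$\rho_{j+1}^2\ge\rho_j^2+2h(\rho_j-1).\tag{9}$$

A small excess of the radius over $1$ thus grows like $e^t$, at a bounded cost per unit time. The main step is to lower this cost to the rate $1/4$ of Lemma 2.

**Lemma 4.** *There is an absolute constant $C_0$ such that for every integer $L\ge4$ there are $F>0$ and $\eta_0\in(0,1)$ with the following property. If $0<\eta\le\eta_0$, $h\le\eta^2$, and $A$ has radius $1+\eta$, then at least one of these statements holds.*

*(i) At some time, the points $F$-reachable from $A$ form a set of radius at least $1+\eta e^{4(F+2)}$.*

*(ii) After time $L$, the points $(L/4+C_0)$-reachable from $A$ form a set of radius at least $1+\eta e^{L-1}$.*

The proof is in Appendix C. It shows that, unless (i) holds, nearly all the traps lie near a moving unit circle. Evaders can then travel cheaply inside the circle and join a cloud only for the last part of their journey.

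## VI. The End Game

Once the excess is a positive constant, a bounded cost completes the escape.

**Lemma 5.** *Let $0<\eta_0<1$. From every set of radius at least $1+\eta_0$ there starts a safe path that goes to infinity and has cost at most $C/\eta_0$.*

*Proof.* Start with density $1$ on a subset of radius $1+\eta_0$. Run successive stages, removing trapped particles, until the radius $\rho$ first reaches $3$. By (9), this takes time at most $4/\eta_0+1$. By Lemma 3, the cost is at most $C/\eta_0$.

Now start a new stage with the uncut slope $\sigma_0=w_0/\ell_0$. Keep its initial velocities forever, and stop multiplying the masses. By the area inequality (11) of Appendix B, the density after a further time $t$ is at most $(1+t/\rho)^{-2}$, because

$$\left(1+\frac{t\ell_0}{\rho^2w_0}\right)\left(1+\frac{tw_0}{\ell_0}\right)\ge\left(1+\frac t\rho\right)^2.$$

All the later traps together catch mass at most

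$$\sum_{j\ge1}2\pi h(1+jh/\rho)^{-2}\le2\pi\rho<\pi\rho^2.$$

A positive mass survives, and almost every particle has nonzero velocity. ∎

*Proof of Theorem 1.* Choose $L$ with $(L/4+C_0+2)/(L-1)\le\lambda$. Take $h\le\eta^2$ small enough for Section II, and begin with a set of admissible starting points of radius $1+\eta$.

While the excess is at most $\eta_0$, apply Lemma 4 and keep a subset with exactly the radius it guarantees. Joining two paths costs at most $2$. In either alternative, the added cost is at most $\lambda$ times the logarithm of the factor by which the excess grows. The last application overshoots $\eta_0$ by a factor depending only on $L$. We therefore reach a set of radius at least $1+\eta_0$ at cost at most $\lambda\ln(1/\eta)+O_\lambda(1)$. Lemma 5 completes the escape. ∎

## VII. Conclusions

On sufficiently large disks, the area bound can be beaten against every finite maneuver budget, by a relative margin that is $e^{-(4+o(1))M}$ for large $M$. The exponent combines two rates, measured in units of time $R_0/V_T$. A deficit in sweeping velocity makes the excess radius grow at rate $1$, and a moving circle can force evaders to spend their budget at rate $1/4$.

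An evader with $k$ changes of velocity has cost at most $2k$, so Theorem 2 applies to it as well. The evaders of Theorem 1 make many small changes. We have not determined whether $O(\ln(1/\eta))$ changes would suffice.

## Appendix A

*Proof of Lemma 2.* Write $t=nh$, $c_j=c(jh)$, $z_j=x_j-c_j$ and $u_j=(x_{j+1}-x_j)/h$. Fix $x_n=c_n+z$, and minimize $\frac h2\sum|u_j|^2$ subject to $|u_j|\le1$ and $|z_j|\le R$. The path $x_j=c_n+z+(1-\gamma)(c_j-c_n)$ is strictly feasible for small $\gamma>0$.

The Karush–Kuhn–Tucker conditions therefore give $\mu_j,\nu_j\ge0$, for $0\le j<n$, such that

$$p_j=(1+\mu_j)u_j,\qquad p_{-1}=0,\qquad p_j-p_{j-1}=\nu_jz_j.$$

Here $\mu_j=0$ unless $|u_j|=1$, and $\nu_j=0$ unless $|z_j|=R$. Let $S=\sum|p_j-p_{j-1}|$. Summation by parts gives

$$RS=\sum(p_j-p_{j-1})\cdot z_j=p_{n-1}\cdot z+\sum p_j\cdot(c_{j+1}-c_j-hu_j).$$

Each term of the last sum is at most $h|p_j|(1-|u_j|)=h|u_j|(1-|u_j|)\le h/4$. Hence

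$$S-|p_{n-1}|\le\frac t{4R}.\tag{10}$$

Let $p(s)$ trace the polygon $0,p_0,\dots,p_{n-1}$ at unit speed, and let $u(s)$ be its nearest point in the unit disk. The curve $u$ visits all the $u_j$ in order. Define $G(0)=0$ and $G'(a)=\min(1,a^{-2})$, so that $G\le2$. Almost everywhere,

$$|u'|\le1-|p|'+(G(|p|))'.$$

For $|p|\le1$ the right side is $1$. For $|p|>1$ the inequality reads

$$|p|^{-1}|\sin\theta|+(1-|p|^{-2})\cos\theta\le1,$$

where $\theta$ is the angle between $p$ and $p'$, and it follows from Cauchy–Schwarz. Integrating and using (10) proves the lemma. ∎

## Appendix B

*Proof of Lemma 3.* Let $g_j^2$ be the factor by which masses have been multiplied in the stage. Put $\gamma_j=\sqrt{\pi/m_j}=g_j/\rho_j$. Then

$$g_{j+1}=g_j+h\gamma_j,\qquad 1\le g_j\le e^2,\qquad \tfrac14\le\gamma_j\le2e^2,\qquad m_j\ge m_0/C.$$

*Density.* The position map is $\Phi_j(a)=a+h\sum_{i<j}v_i(a)$. Its first coordinate is a strictly increasing function of $a_1$ alone. Its second is strictly increasing in $a_2$, since the jump of (8) at $a_2=b$ is $w_i-\sigma_i\ell_i\ge0$. Put

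$$J_j=1+h\sum_{i<j}\gamma_i^2\frac{\ell_i}{w_i},\qquad K_j=1+h\sum_{i<j}\sigma_i.$$

At almost every label that takes part in the first $j$ moves, the diagonal derivatives of $\Phi_j$ are $J_j$ and $1+hf\sum_{i<j}\sigma_i\ge fK_j$. Change of variables for increasing functions and Fubini's theorem give, for every Borel set $U$ of such labels,

$$|\Phi_j(U)|\ge\int_UfJ_jK_j.\tag{11}$$

It suffices to prove $J_jK_j\ge g_j^2$ by induction. If $\sigma_j=w_j/\ell_j$, Cauchy–Schwarz gives

$$\sqrt{J_{j+1}K_{j+1}}\ge\sqrt{J_jK_j}+h\gamma_j.$$

Otherwise $\sigma_j=\Lambda$ or $\ell_j>\Lambda$. The product then increases by at least $h\Lambda/32\ge4e^4h\ge g_{j+1}^2-g_j^2$.

*Cost.* The sequence $p_j^{1/3}$ is the product of the nonincreasing sequence $(p_jm_j/m_0)^{1/3}$ and the bounded nondecreasing sequence $(m_0/m_j)^{1/3}$. Its maximum and variation are at most $Cp_0^{1/3}$. Likewise, $(1-p_j)^{1/3}$ has variation at most $C$. Moreover,

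$$\frac{d\varphi}{dp}=\frac\pi{2\sin^2\varphi}\le C\left(p^{-2/3}+(1-p)^{-2/3}\right).$$

If all $p_j\le1/2$, the second term can be absorbed in the first. If not, $p_0\ge1/C$. In both cases the maxima and variations of $\varphi_j$ and $w_j$ are at most $Q:=Cp_0^{1/3}$. This also bounds $|v_j-e|$.

It remains to bound the variation of $\sigma_j\ell_j^\pm$. Since $\ell_j$ is nonincreasing, it crosses $\Lambda$ at most once, causing a jump of at most $Q$. When $\ell_j\le\Lambda$,

$$\sigma_j\ell_j^\pm=\frac{\ell_j^\pm}{\ell_j}\min(w_j,\Lambda\ell_j).$$

The minimum has variation at most $2Q$. The fraction lies in $[0,1]$ and changes in one step by at most $(\ell_j-\ell_{j+1})/\ell_j$. These changes contribute at most

$$\int_0^\Lambda\min(Q/s,\Lambda)\,ds\le\int_0^\Lambda\sqrt{Q\Lambda/s}\,ds=2\Lambda\sqrt Q.$$

The total is at most $Cp_0^{1/6}$. ∎

## Appendix C

*Proof of Lemma 4.* Start the clock at $0$. Choose $F$ so that $F-2$ exceeds $L/4+5$ plus the cost that Lemma 3 allows for $L+2$ stages and their junctions. Choose $\varepsilon$ small in terms of $L$, and then let $\eta\to0$. Estimates written with $O$ and $o$ may depend on $L$ and $\varepsilon$, but not on $A$, $h$ or the traps. Durations are rounded up to multiples of $h$, which is harmless since $h\le\eta^2$.

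Assume that (i) fails. Let $N_t$ and $E_t$ be the sets that are $(F-2)$-reachable and $F$-reachable at time $t$. Run a *reference cloud* from $A$, with any $e$ and $b$, removing trapped particles. It is carried by $N_t$, so (9) and the failure of (i) give

$$\pi\le|N_t|\quad(t\le L+1),\qquad |N_t|\le|E_t|\le\pi+O(\eta)\quad(\text{all }t).\tag{12}$$

In particular its radius stays in $[1,4]$. A safe straight leg from $N_t$ ends in the corresponding later set $E_{t'}$.

**Step 1: the reachable sets are close to a moving disk.** Fix $t\le L+1$ and put $N=N_t$, $\theta=\eta^{1/4}$. For $|y|\le\theta$, use legs of duration $\theta$ with displacements $0$ and $y$. Each family loses area at most $2\pi\theta$ to the traps. By (12), $|N\triangle(N+y)|=O(\theta)$.

Let $\chi$ be a standard even mollifier of radius $\theta$, and let $f=\chi*\mathbf1_N$. Then $\|f-\mathbf1_N\|_1=O(\theta)$. Define $v=-\chi*(\nabla f/|\nabla f|)$, with the quotient equal to $0$ where $\nabla f=0$. We have

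$$|v|\le1,\qquad |Dv|=O(1/\theta),\qquad \int_N\operatorname{div}v=\int|\nabla f|.$$

For $s\le\theta^3$, the map $x\mapsto x+sv(x)$ is injective, with Jacobian $1+s\operatorname{div}v+O(\theta^4)=1+O(\theta^2)$. These legs show that

$$|E_{t+\theta^3}|\ge|N|+\theta^3\left(\int|\nabla f|-2\pi\right)-O(\theta^4).$$

Thus $\int|\nabla f|\le2\pi+O(\theta)$. By the coarea formula, some set $U=\{f>k\}$ with $\sqrt\theta\le k\le1-\sqrt\theta$ has perimeter at most $2\pi+O(\sqrt\theta)$. Also $|U\triangle N|=O(\sqrt\theta)$.

The quantitative isoperimetric inequality [11] states that for a planar Borel set $U$ of finite positive area there is a disk $B$ of equal area with

$$\frac{|U\triangle B|}{|U|}\le C\left(\frac{\operatorname{Per}U}{2\sqrt{\pi|U|}}-1\right)^{1/2}.$$

Hence there are centers $\tilde c(t)$ with $|N_t\triangle D(\tilde c(t),1)|=O(\delta)$, where $\delta=\eta^{1/16}$.

Let $t<t'$. Masses grow by a bounded factor, so all but $O(\delta)$ of the reference cloud at time $t'$ lies in

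$$D(\tilde c(t'),1)\cap D(\tilde c(t),1+t'-t).$$

This intersection therefore has area at least $\pi-O(\delta)$. If $|\tilde c(t')-\tilde c(t)|=t'-t+d$ with $d>0$, the first disk minus the second contains an open disk of diameter $\min(d,2)$. So $d=O(\delta^{1/2})$.

Interpolate $\tilde c$ linearly at mesh $\delta^{1/4}$, and contract the resulting path about its starting point by a factor $1-O(\delta^{1/4})$. This gives a $1$-Lipschitz path $c$ on $[0,L+\frac12]$ within $O(\delta^{1/4})$ of $\tilde c$. With $D_t=D(c(t),1)$ and $\Delta=\eta^{1/128}$,

$$|N_t\triangle D_t|+|E_t\setminus D_t|=O(\Delta^2).\tag{13}$$

**Step 2: nearly all traps lie near the circle.** Put $d(x,t)=\big||x-c(t)|-1\big|$. Consider the legs of duration $\Delta$ that start at time $t$, move radially away from $c(t)$ at unit speed, and end in $D(c(t),1+\Delta)\setminus D_{t+\Delta}$. Their endpoints have area at least $2\pi\Delta$. Along them $d\le3\Delta$, and area is distorted by a factor $1+O(\Delta)$.

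By (13), apart from area $O(\Delta^2)$, they start in $N_t$ and end outside $E_{t+\Delta}$. They must therefore meet traps. These traps account for $2\pi\Delta-O(\Delta^2)$ of the available area $2\pi\Delta$. Summing over intervals shows that the total trap area in $\{d>3\Delta,\ 0<t\le L\}$ is $O(\Delta)$.

**Step 3: most interior points are cheap to reach.** For $0<t\le L$, cover $D(c(t),1-\varepsilon)$ by $O(1)$ disks of radius $\varepsilon/4$ centered in it. Apply Lemma 2 to each center, with $R=1-\varepsilon/2$. For small $\varepsilon$ the paths have cost at most $L/4+3$.

Their translates by vectors of length at most $\varepsilon/4$ stay inside the circle, with $d\ge\varepsilon/4$. By (13) and Step 2, the translates that start outside $A=N_0$ or meet a trap have endpoints of total area $O(\Delta)$. Thus all but $O(\Delta)$ of $D(c(t),1-\varepsilon)$ is $(L/4+3)$-reachable.

**Step 4: a much smaller exceptional set.** The error $O(\Delta)$ is far larger than $\eta$, so it must be improved. Put

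$$\psi(x,t)=\min\{d(x,t),\,t,\,L-t\},\qquad Z(s)=\{\psi>s\}.$$

Along any evader path, $\psi$ changes at rate at most $2$. Each $Z(s)$ has an *inner* and an *outer* part, on the two sides of the circle.

Choose a multiple $\tau$ of $h$ in $[\varepsilon/200,\varepsilon/100]$. For $0\le i\le24$, let $S_i$ be the total trap area in $Z(\varepsilon+4i\tau)$. By Step 2, $S_0\le\eta^{1/200}$. Some $i<24$ satisfies

$$S_i^{5/4}\le S_{i+1}+\eta.\tag{14}$$

Otherwise $\eta<S_0^{(5/4)^{24}}<\eta$, because $(5/4)^{24}>200$. Fix this $i$, and write $s=\varepsilon+4i\tau$ and $S=S_{i+1}$. Note that $s+4\tau<2\varepsilon$.

Let $X$ consist of the untrapped points of $Z(s+2\tau)$, at grid times, that are either

- inner and not $(L/4+5)$-reachable, or
- outer and $(F-2)$-reachable.

Put $\operatorname{vol}X=h\sum_t|X_t|$, where $X_t$ is the section at time $t$. From each point of $X$, draw a leg of duration $\tau$ with velocity uniform in the unit disk. Draw it backward in time from inner points and forward from outer points. These legs stay in $Z(s)$.

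The other endpoint is uniform on a disk of area $\pi\tau^2$. By Step 3 in the inner case and (13) in the outer case, the leg meets a trap with probability at least $1/2$. At a grid time $t'$, the legs based at other times have total density at most

$$h\sum_{t\ne t'}\min\left(1,\frac{|X_t|}{\pi(t-t')^2}\right)\le2k+\frac{\operatorname{vol}X}{\pi k^2}$$

for every $k>0$. Taking $k=(\operatorname{vol}X)^{1/3}$ gives $\frac12\operatorname{vol}X\le3S_i(\operatorname{vol}X)^{1/3}$. By (14),

$$\operatorname{vol}X\le(6S_i)^{3/2}=o(S+\eta).\tag{15}$$

**Step 5: a cloud that ignores interior traps.** Let $Z^*=Z(s+4\tau)$. Run a new cloud for $L$ stages, starting with density $1$ on $A$. In every stage take $e$ to be the direction of $c(L-1)-c(L-2)$, chosen arbitrarily if this vector is zero. In the stage starting at time $k$, take $b=c(k)\cdot e^\perp$. Remove a particle when it meets a trap outside $Z^*$ or enters the outer part of $Z^*$.

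Call a particle *spoiled* if it lies in $X$ at $\tau/h$ or more grid times before removal. As long as the radius stays in $[1/2,4]$, the density is at most $1$ and the accumulated mass factors lie in $[1,e^{4L}]$. The spoiled particles thus have initial mass at most $\operatorname{vol}X/\tau$. Even with the largest factor, their total mass is $o(S+\eta)$.

Suppose an unspoiled particle is in the inner part of $Z^*$ at time $t_1$, and is present and outside $Z^*$ during $(t_1,t_1+\tau]$. At these times it is untrapped and in the inner part of $Z(s+2\tau)$. At one of them it is outside $X$, so its position is $(L/4+5)$-reachable. Call that time a *joining time*. For a particle that has not visited $Z^*$, use joining time $0$.

An unspoiled particle never enters the outer part of $Z^*$. Indeed, suppose it first did so at time $t_2$. Its last inner visit, or the start if there was none, precedes $t_2$ by at least $s$. It has a joining time within $\tau$ of that moment, and meets no trap from the joining time through $t_2-h$. Its positions during $[t_2-\tau,t_2)$ are therefore $(F-2)$-reachable and in the outer part of $Z(s+2\tau)$. They all lie in $X$, a contradiction.

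Put $Y_j=\rho_j^2-1$. In step $j$, let $I_j$ be the trap area inside $Z^*$, and let $O_j$ be the mass removed in its outer part. As in (9),

$$Y_{j+1}\ge\left(1+\frac{2h}{1+\rho_j}\right)Y_j+\frac{I_j-O_j}\pi,\qquad \sum I_j=S,\qquad \sum O_j=o(S+\eta).$$

It follows that $\rho_j\ge1-o(1)$. For $2\varepsilon\le t\le L-2\varepsilon$, the cloud lies in $D(c(t),1+2\varepsilon)$. Its radius increases by at most $h$ per step, so $\rho_j\le1+5\varepsilon$ throughout. By induction the radius never leaves $[1/2,4]$. For small $\varepsilon$, the recursion gives

$$Y_{L/h}\ge2\eta e^{L-1/2}+S/\pi-o(S+\eta).$$

After the spoiled particles are discarded, the final mass is still at least $\pi(1+\eta e^{L-1})^2$. The remaining particles occupy at least this area.

**Step 6: the cost of the remaining particles.** Each remaining particle has a joining time $t'$ after which it avoids $Z^*$ and all traps. It suffices to bound its cost on $[t',L]$ by an absolute constant.

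By Lemma 3, the first stage, the last stage and the stage containing $t'$ cost at most $C$ together. Any other stages $[k,k+1]$ in $[t',L]$ are consecutive and end with $[L-2,L-1]$. We show that their total cost is small.

Let $\omega$ denote any error whose magnitude tends uniformly to zero with $\varepsilon$, for fixed $L$ and $\eta$ small enough in terms of $\varepsilon$. During these stages, $z=x-c$ satisfies $\big||z|-1\big|\le3\varepsilon$. The cloud has mass at least $\pi-\omega$ and lies in $D(c(t),1+2\varepsilon)$. Its density is therefore within $\omega$ of $\mathbf1_{D_t}$ in $L^1$. The order of particles along $e$ is preserved, so

$$\cos\varphi_j=z_1+\omega,\qquad \sin\varphi_j=|z_2|+\omega.$$

The sign in (8) is that of $z_2(k)$. For this sign $\ell_j^\pm\le\ell_0^\pm\le C\sqrt\varepsilon$, since $\ell_0^\pm$ is at most the length of a segment in an annulus of width $O(\varepsilon)$. Thus $v=(z_1,\pm|z_2|)+\omega$, which gives

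$$|v|=1+\omega,\qquad |z-v|\le2|z-z(k)|+\omega.$$

Integrate the identity

$$\frac d{dt}|z|^2=|z-c'|^2-|z-v|^2+|v|^2-|c'|^2.$$

Since $|c'|\le1$, for $k\le t\le k+1$ we obtain

$$\int_k^t|z-c'|^2\le\int_k^t|z-v|^2+\omega.\tag{16}$$

Consequently,

$$|z(t)-z(k)|^2\le\int_k^t|v-c'|^2\le32\int_k^t|z-z(k)|^2+\omega.$$

Gronwall's inequality gives $z(t)=z(k)+\omega$, and (16) then gives $c(k+1)-c(k)=z(k)+\omega$. There are at most $L$ stages, so in all of them

$$z(k)=c(L-1)-c(L-2)+\omega=e+\omega.$$

The last equality uses $|z(k)|=1+\omega$ and the choice of $e$. Hence $p_0=\omega$ in each of these stages. By Lemma 3, their costs and the junctions between them total at most $1$ when $\varepsilon$ is small.

Almost every remaining endpoint is therefore $(L/4+C_0)$-reachable for an absolute constant $C_0$. This is statement (ii). ∎
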